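# When Are T-Distribution Estimated Robust Moments Well Defined? A Sharp Degrees-of-Freedom Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdaTerm optimizer estimates the location and scale of a stochastic gradient by ascending a diagonal Student's t-likelihood. We ask whether the gradient distribution determines these moments, or whether they can depend on the initialization. For an unrestricted scale matrix, the classical condition for uniqueness is $\nu\ge1$. We prove that for a diagonal scale in dimension $d$, the exact condition is $\nu\ge d$. This is AdaTerm's default lower bound, which was chosen for other reasons.

The result follows from a spectral certificate of global optimality, which gives the exact threshold for every geodesically convex cone of scale matrices. The threshold is $k$ for $k$ diagonal blocks and $\min(p,q)^2$ for Kronecker products of orders $p$ and $q$. For $\nu\ge d$, we prove that the unclipped AdaTerm moments converge globally under decreasing gains, without moment assumptions. In contrast, for every ratio $\nu/d$, the clipped update can have equilibria with opposite momenta once $d$ is large.

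**Keywords:** Robust optimization; Student's t-distribution; Maximum likelihood; Structured scatter; Stochastic approximation

## 1. Introduction

Adam-like optimizers rely on running estimates of the first two moments of the gradient. These estimates are linear averages, so their target is unambiguous. The AdaTerm optimizer of Ilboudo, Kobayashi and Matsubara [1] instead down-weights each gradient that lies far from the current estimate. This introduces feedback: the estimate decides which gradients are trusted, and the trusted gradients decide the estimate. One gradient distribution might therefore support several self-consistent momenta.

AdaTerm sets the degrees-of-freedom to $\nu=\tilde\nu d$ so that layers of different sizes are equally robust, and by default it keeps $\tilde\nu\ge1$. We show that this default is exactly where the ambiguity in the likelihood disappears.

The paper makes four contributions:

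1. A certificate that a stationary point of a structured t-likelihood with unknown location is globally optimal (Theorem 4.2).
2. The exact degrees-of-freedom threshold for every geodesically convex cone of scale matrices (Theorem 4.3).
3. Global convergence of the unclipped AdaTerm moments for $\tilde\nu\ge1$, and its failure for every $\tilde\nu<1$ (Theorem 5.2).
4. A proof that clipping the scale update creates multiple equilibria, however large $\tilde\nu$ is (Theorem 5.3).

## 2. Problem statement

### 2.1. Moment updates

Let $g\sim P$ be a gradient in $\mathbb R^d$. We write $n$ for $\tilde\nu=\nu/d$ and hold it fixed, as in the "no adaptiveness" ablation of [1]. Squares, quotients and maxima of vectors are element-wise. For a state $\theta=(m,v)$ and a smoothness parameter $\beta\in(0,1)$, put

$$s=(g-m)^2,\qquad D=\frac1d\sum_i\frac{s_i}{v_i},\qquad w=\frac{n+1}{n+D},\qquad \gamma=\frac{(1-\beta)n}{n+1}.$$

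The location update is

$$m^+=m+\gamma w(g-m). \tag{1}$$

Two scale updates are given in [1]:

$$v^+=v+\gamma\,(ws+\epsilon^2-v), \tag{2}$$

$$v^+=v+\gamma w\,\big(s+\max\{\epsilon^2,(s-Dv)/n\}-v\big). \tag{3}$$

The *unclipped* rule (2) is called AdaTerm2 there. The *clipped* rule (3) is used in the main algorithm. A state is an *equilibrium* if the expected increments of $m$ and $v$ vanish.

### 2.2. Likelihood

For a positive definite scale matrix $\Sigma$, define

$$z=\Sigma^{-1/2}(g-m),\qquad w=\frac{\nu+d}{\nu+|z|^2},\qquad C=\mathbb E[wzz^\top].$$

For $\epsilon\ge0$, the objective is

$$F(m,\Sigma)=(\nu+d)\,\mathbb E\log\frac{\nu+|z|^2}{\nu+|g|^2}+\log\det\Sigma+\epsilon^2\operatorname{tr}\Sigma^{-1}.$$

When $\epsilon=0$, this is twice the negative log-likelihood, up to a parameter-free term. The integrand and its parameter derivatives are bounded in $g$, locally uniformly in the parameters. Hence $F$ is finite and smooth for every $P$. For $\Sigma=\operatorname{diag}(v)$,

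$$\sqrt{v_i}\,\partial_{m_i}F=-2\,\mathbb E[wz_i],\qquad v_i\,\partial_{v_i}F=1-\mathbb E[wz_i^2]-\epsilon^2/v_i. \tag{4}$$

The equilibria of (1)–(2) are therefore the stationary points of $F$.

### 2.3. Scale families

Given $\Sigma_0$ and $\Sigma_1$, let $K=\Sigma_0^{1/2}\Sigma_1^{-1}\Sigma_0^{1/2}$. The geodesic joining them is $\Sigma_0^{1/2}K^{-t}\Sigma_0^{1/2}$, $0\le t\le1$. A *scale family* $\mathcal S$ is a nonempty set of positive definite matrices that is closed under positive multiples and contains the geodesics between its members.

We call $(m_0,\Sigma_0)\in\mathbb R^d\times\mathcal S$ *stationary* if

$$\mathbb E[wz]=0,\qquad \operatorname{tr}\big[(C+\epsilon^2\Sigma_0^{-1}-I)\log K\big]\ge0\quad\text{for all }\Sigma_1\in\mathcal S. \tag{5}$$

The trace is the derivative of $F$ along the geodesic at $t=0$, so every local minimizer is stationary. For the families in Table 1, geodesics extend in both directions, and (5) is the usual vanishing of the gradient.

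## 3. Previous work

### 3.1. Unrestricted scale

**Overview.** Copas [2] proved unimodality of the univariate Cauchy location–scale likelihood. Kent and Tyler [3] proved uniqueness in every dimension for $\nu\ge1$ and nondegenerate data. Their method rewrites the problem as a scatter problem in dimension $d+1$; see also [4], and [5] for general distributions. Uniqueness can fail for $\nu<1$ [3, 6].

**Limitations.** This argument uses stationarity with respect to every entry of $\Sigma$. A diagonal model supplies only $d$ of those equations.

### 3.2. Structured scale

**Overview.** Geodesic convexity handles constraints and penalties on the scale when the center is known [7, 8]. Recent work on matrix-variate t-models also assumes a known center [9]. With an unknown center, the spherical model $\Sigma=\sigma^2I$ with $\nu=d$ is understood through its Möbius symmetry. Its estimate is the conformal barycenter [10, 11]; see also [12].

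**Limitations.** A momentum estimator cannot assume a known center, and the diagonal family is not Möbius invariant. We are not aware of an earlier threshold for diagonal, block-diagonal or Kronecker scales with unknown location.

### 3.3. Contributions

We use the lifting of Kent and Tyler and account exactly for the missing stationarity equations. Their effect is controlled by the top eigenvalue of $C$. Table 1 lists the resulting thresholds.

**Table 1.** The smallest $\nu$ for which every stationary point is globally optimal, for every $P$.

| Scale family | Earlier work | Exact threshold |
|---|---|---|
| Unrestricted | Known [3] | $1$ |
| Spherical | The case $\nu=d$ [10, 11] | $d$ |
| Diagonal (AdaTerm) | — | $d$ |
| Block-diagonal, $k$ blocks of any sizes | — | $k$ |
| $U\otimes V$ of orders $p,q$, with $d=pq$ | — | $\min(p,q)^2$ |

## 4. Derivation of the threshold

### 4.1. Lifting to dimension $d+1$

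Fix a stationary point $\theta_0=(m_0,\Sigma_0)$, and evaluate $z,w,C$ there. Taking $K=cI$ in (5), with $c$ on either side of $1$, gives the first identity below. The second follows from $w(\nu+|z|^2)=\nu+d$, as in [4]:

$$\operatorname{tr}C=d-\epsilon^2\operatorname{tr}\Sigma_0^{-1},\qquad \nu\,\mathbb Ew=\nu+\epsilon^2\operatorname{tr}\Sigma_0^{-1}. \tag{6}$$

For a competitor $\theta_1=(m_1,\Sigma_1)$, set

$$u=\frac{\Sigma_0^{-1/2}(m_1-m_0)}{\sqrt\nu},\qquad y=\begin{pmatrix}z\\ \sqrt\nu\end{pmatrix},\qquad A=\begin{pmatrix}K&-Ku\\-u^\top K&1+u^\top Ku\end{pmatrix}.$$

Then $A$ is positive definite, $\det A=\det K$, and

$$y^\top Ay=\nu+(g-m_1)^\top\Sigma_1^{-1}(g-m_1).$$

Let the subscript $11$ denote the upper-left $d\times d$ block, and define

$$\Delta=\log K-(\log A)_{11}.$$

Since $\operatorname{tr}\log A=\operatorname{tr}\log K$, the last diagonal entry of $\log A$ equals $\operatorname{tr}\Delta$.

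The matrix $\Delta$ is positive semidefinite. This is a case of Davis's operator Jensen inequality [13], but we need an explicit form. Apply block inversion to $A+tI$ in the identity $\log X=\int_0^\infty[(1+t)^{-1}I-(X+tI)^{-1}]\,dt$. This gives

$$\Delta=\int_0^\infty\frac{b_tb_t^\top}{\sigma_t}\,dt,\qquad b_t=(K+tI)^{-1}Ku,\qquad 0<\sigma_t\le1+t+u^\top Ku, \tag{7}$$

where $\sigma_t$ is the Schur complement of $K+tI$ in $A+tI$. In particular, $\operatorname{tr}\Delta>0$ whenever $u\ne0$.

### 4.2. A certificate of global optimality

**Lemma 4.1.** *For a stationary point $\theta_0$ and any $\theta_1\in\mathbb R^d\times\mathcal S$,*

$$F(\theta_1)-F(\theta_0)\ge\big(\nu+\epsilon^2\operatorname{tr}\Sigma_0^{-1}-\lambda_{\max}(C)\big)\operatorname{tr}\Delta+\epsilon^2\operatorname{tr}\big[\Sigma_0^{-1}(K-I-\log K)\big]. \tag{8}$$

*Proof.* By definition,

$$F(\theta_1)-F(\theta_0)=(\nu+d)\,\mathbb E\log\frac{y^\top Ay}{|y|^2}-\operatorname{tr}\log K+\epsilon^2\operatorname{tr}[\Sigma_0^{-1}(K-I)].$$

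Concavity of the logarithm, applied in an eigenbasis of $A$, gives

$$(\nu+d)\log\frac{y^\top Ay}{|y|^2}\ge w\,y^\top(\log A)\,y. \tag{9}$$

Because $\mathbb E[wz]=0$, the matrix $\mathbb E[wyy^\top]$ is block-diagonal with blocks $C$ and $\nu\mathbb Ew$. The right side of (9) therefore has expectation

$$\operatorname{tr}[C\log K]-\operatorname{tr}[C\Delta]+\nu\,\mathbb Ew\,\operatorname{tr}\Delta.$$

Now use (5), (6) and $\operatorname{tr}[C\Delta]\le\lambda_{\max}(C)\operatorname{tr}\Delta$. ∎

**Theorem 4.2.** *A stationary point with $\lambda_{\max}(C)\le\nu$ is a global minimizer of $F$ on $\mathbb R^d\times\mathcal S$. It is the only global minimizer if $\epsilon>0$, or if the support of $P$ contains $d+2$ points in general position. The eigenvalue condition always holds when $\nu\ge d$.*

*Proof.* Both terms in (8) are nonnegative. If $\epsilon>0$, they both vanish only when $u=0$ and $K=I$.

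For $\epsilon=0$, a second minimizer forces equality in (9) almost surely, so $y$ is almost surely an eigenvector of $A$. If $A$ is not a scalar matrix, the support of $y$ lies in $V\cup V^\perp$ for a nonzero proper subspace $V\subset\mathbb R^{d+1}$. This union contains the lifts of at most $d+1$ points in general position. Thus $A$ is scalar, and its form forces $u=0$ and $K=I$.

The last assertion follows from $\lambda_{\max}(C)\le\operatorname{tr}C\le d$. ∎

For a diagonal scale and $\epsilon=0$, $C$ is the correlation matrix of the gradients under the weights $w$. A stationary point can therefore be suboptimal only when these correlations produce an eigenvalue above $\nu$.

### 4.3. The exact threshold

Call a matrix $C\succeq0$ *admissible* if there is $\Sigma_0\in\mathcal S$ such that $\operatorname{tr}[(C-I)\log K]\ge0$ for all $\Sigma_1\in\mathcal S$. Define

$$\kappa(\mathcal S)=\sup\{\lambda_{\max}(C):C\text{ admissible}\}.$$

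The identity is admissible and every admissible matrix has trace $d$, so $1\le\kappa(\mathcal S)\le d$. The next result is proved in Appendix A.

**Theorem 4.3.** *Let $\epsilon=0$.*

1. *If $\nu\ge\kappa(\mathcal S)$, then for every $P$, every stationary point is a global minimizer.*
2. *If $\nu<\kappa(\mathcal S)$, there is a finitely supported $P$ with a stationary point that is not a local minimizer. For this $P$, $F$ does not have a unique global minimizer.*
3. *The values of $\kappa$ for the families in Table 1 are those listed there.*

## 5. Behavior analysis

### 5.1. Convergence of the unclipped update

We now return to the diagonal family.

**Assumption 5.1.** The gradients $g_1,g_2,\dots$ are independent with law $P$. We have $\epsilon>0$, and the initial state $\theta_0$ satisfies $v_i\ge\epsilon^2$ for all $i$. Step $t$ uses (1)–(2) with a deterministic $\beta_t\in(0,1)$ and the corresponding gain $\gamma_t$.

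No moment, density or symmetry condition is imposed on $P$. The following is proved in Appendix B.

**Theorem 5.2.** *Suppose that Assumption 5.1 holds.*

*(i) Let $n\ge1$. Then $F$ has exactly one stationary point $\theta^*$. There is a constant $B$, independent of $T$ and of the gains, such that*

$$\sum_{t=1}^T\gamma_t\,\mathbb E\min\{1,|\theta_{t-1}-\theta^*|^2\}\le B\Big(1+\sum_{t=1}^T\gamma_t^2\Big). \tag{10}$$

*If $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, then $\theta_t\to\theta^*$ almost surely.*

*(ii) Let $n<1$, and let $P$ be uniform on $\{\pm R\mathbf 1\}$ with $R^2>2n\epsilon^2/(1-n)$. Then $F$ has global minimizers $(\pm m^*,v^*)$ with $\mathbf 1^\top m^*>0$. There are $B,c>0$, independent of the gains, such that the recursion started at $(\pm m^*,v^*)$ satisfies*

$$\Pr\big(\pm\mathbf 1^\top m_t\ge c\text{ for all }t\big)\ge1-B\sum_t\gamma_t^2.$$

For constant $\beta$, (10) bounds the time average of the truncated squared error by $B(\gamma+1/(\gamma T))$.

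### 5.2. Equilibria of the clipped update

If the maximum in (3) is replaced by its second argument, the increment becomes $\gamma\frac{n+1}{n}(ws-v)$, and the equilibria are those of the likelihood. With the maximum in place, no lower bound on $n$ guarantees uniqueness in all dimensions.

**Theorem 5.3.** *For every $n>0$ there is $d_0(n)$ with the following property. For all $d\ge d_0(n)$ and $\epsilon\ge0$, some finitely supported $P$ gives (1) and (3) two equilibria $(m,v)$ and $(-m,v')$ with $m\ne0$.*

The mechanism is a change of slope. In (3), a squared deviation above the clipping level counts $1+1/n$ times as much as one below it. Outliers shared by consecutive coordinates compound this factor along a chain, until it outweighs all effects that are polynomial in $d$. Appendix C gives the proof.

## 6. Discussion

### 6.1. Choice of the lower bound

Setting the floor on $\tilde\nu$ below $1$ gives up the guarantee that the gradient distribution determines the moments. A richer scale model permits a smaller floor. For a $p\times q$ weight matrix with $p\le q$, a Kronecker scale needs only $\tilde\nu\ge p/q$. Below these thresholds, Theorem 4.2 still allows a particular solution to be certified with one eigenvalue computation.

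### 6.2. Limitations

The dynamic results concern moment estimation with $P$ and $n$ fixed. They do not cover the joint evolution of the network parameters and the degrees-of-freedom. The constants in Theorem 5.2 may depend on $P,n,d,\epsilon$ and the initial state.

Theorem 5.3 proves that several equilibria exist. It does not prove that they are stable, and the momenta in its construction are small relative to the scale.

## 7. Conclusion

The diagonal t-likelihood behind AdaTerm determines a single pair of moments for every gradient distribution exactly when $\nu\ge d$. This condition and the Kent–Tyler condition $\nu\ge1$ are the two extreme cases of one threshold, $\nu\ge\kappa(\mathcal S)$. The unclipped update inherits the uniqueness and converges globally, whereas the clipped update can have several equilibria. Whether it can have several stable ones when $\tilde\nu\ge1$ remains open.

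## Appendix A. Proof of Theorem 4.3

### A.1. Sufficiency and necessity

At a stationary point, $C$ is admissible by (5). Part 1 therefore follows from Theorem 4.2.

For part 2, take an admissible $C$, its associated $\Sigma_0$, and a unit eigenvector $e$ with eigenvalue $\lambda>\nu$. Choose a symmetric, finitely supported random vector $\xi\in e^\perp$ with covariance $C-\lambda ee^\top$. For $0<\delta<1$, let

$$\zeta=\begin{cases}\pm\sqrt{\lambda/(1-\delta)}\;e&\text{with probability }(1-\delta)/2\text{ each},\\ \xi/\sqrt\delta&\text{with probability }\delta.\end{cases}$$

Then $\zeta$ is symmetric with covariance $C$. Let $P$ be the law of $\Sigma_0^{1/2}\zeta$, reweighted by $(\nu+|\zeta|^2)/(\nu+d)$. This is a probability measure because $\operatorname{tr}C=d$.

At $(0,\Sigma_0)$ we have $\mathbb E_P[wf(z)]=\mathbb Ef(\zeta)$ for every $f$, so this point is stationary. Direct differentiation gives

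$$\frac{d^2}{dt^2}F(t\Sigma_0^{1/2}e,\Sigma_0)\Big|_{t=0}=2\,\mathbb E\Big[w\Big(1-\frac{2(e^\top z)^2}{\nu+|z|^2}\Big)\Big]. \tag{11}$$

For our $P$, this equals $2-4\lambda/(\nu+\lambda/(1-\delta))$, which is negative for small $\delta$. Hence $(0,\Sigma_0)$ is not a local minimizer.

By (8) with $u=0$, the same point minimizes $F$ subject to $m=0$. Any global minimizer therefore has $m\neq0$, and the symmetry of $P$ gives a second one with location $-m$.

### A.2. Values of $\kappa$

Partition the coordinates into $k$ groups and write $x=x_1+\dots+x_k$ accordingly. Since $|C^{1/2}x|^2\le k\sum_j|C^{1/2}x_j|^2$, we have the standard pinching inequality

$$C\preceq k\operatorname{diag}(C_{11},\dots,C_{kk}). \tag{12}$$

*Block-diagonal scales.* Admissibility means $C_{jj}=I$ for every block, so $\kappa\le k$. Equality holds when one coordinate from each block is perfectly correlated with the other chosen coordinates, and all remaining correlations vanish. The unrestricted and diagonal families are the cases $k=1$ and $k=d$.

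*Spherical scales.* Admissibility means $\operatorname{tr}C=d$, so $\kappa=d$.

*Kronecker scales.* Assume $p\le q$, and divide $C$ into blocks $C_{ab}$ of order $q$. Here $\log K=\log K_1\otimes I+I\otimes\log K_2$, so admissibility means

$$\sum_{a=1}^pC_{aa}=pI_q,\qquad \operatorname{tr}C_{ab}=q\,\delta_{ab}.$$

Each $C_{aa}\preceq pI_q$, and (12) gives $\kappa\le p^2$.

For equality, let $(e_a)$ and $(f_b)$ be the standard bases of $\mathbb R^p$ and $\mathbb R^q$. Put $\psi=\sum_{a\le p}e_a\otimes f_a$, and let $\Pi$ project onto the span of $f_{p+1},\dots,f_q$. Then $C=p\,\psi\psi^\top+I_p\otimes\Pi$ is admissible, and $C\psi=p^2\psi$. ∎

## Appendix B. Proof of Theorem 5.2

The positive constants $B,c$ may change from line to line. They never depend on the gains.

### B.1. Preliminary: compact sublevel sets

Let $V=\max(1,v_1,\dots,v_d)$ and $\ell=\log(1+|m|^2/V)$. Choose $R_0$ such that $P(|g|>R_0)\le\delta:=1/(4(\nu+d))$. We have

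$$\nu+|z|^2\ge\nu+|g-m|^2/V,\qquad \nu+|g|^2\le B(\nu+|g-m|^2)(1+|m|^2).$$

Consequently, $\log\frac{\nu+|z|^2}{\nu+|g|^2}$ is at least $\ell-B$ when $|g|\le R_0$, and at least $-\ell-2\log V-B$ for every $g$. Also, $\sum_i(\log v_i+\epsilon^2/(2v_i))\ge\log V-B$. Together these give

$$F\ge\frac\ell2+\frac{\log V}{2}+\frac{\epsilon^2}{2}\sum_i\frac1{v_i}-B.$$

For every $n>0$, $F$ therefore has compact sublevel sets and attains its minimum $F_*$.

### B.2. Bound of one step

The set $\Theta=\{v_i\ge\epsilon^2\text{ for all }i\}$ is preserved by (2). One step takes $(m,v)$ to $(m+\sqrt v\,a,\ v(1+b))$, where

$$a=\gamma wz,\qquad b=\gamma(wz^2+\epsilon^2/v-1).$$

The quantities $w|z|$ and $w|z|^2$ are bounded, so $|(a,b)|\le B\gamma$. Moreover, $1+b_i\ge1-\gamma\ge1/(n+1)$.

On the convex region where all $1+b_i\ge1/(n+1)$, the first and second $(a,b)$-derivatives of

$$q=\nu+\sum_i\frac{(z_i-a_i)^2}{1+b_i}$$

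are bounded in absolute value by $Bq$, uniformly in $z$. The Hessian of $F$ in the variables $(a,b)$ is thus bounded there, uniformly over $\Theta$. Taylor's formula and (4) give

$$\mathbb E[F(\theta_t)\mid g_1,\dots,g_{t-1}]\le F(\theta_{t-1})-\gamma_tG(\theta_{t-1})+B\gamma_t^2, \tag{13}$$

where

$$G=2\,\big|\mathbb E[wz]\big|^2+\big|\mathbb E[wz^2]+\epsilon^2/v-1\big|^2.$$

When $\sum\gamma_t^2<\infty$, it follows as in [14] that

$$Z_t=F(\theta_t)-F_*+B\sum_{k>t}\gamma_k^2$$

is a nonnegative supermartingale.

### B.3. Lower bound of $G$ for $n\ge1$

By B.1 and Theorem 4.2, there is exactly one stationary point $\theta^*$. We claim that

$$G(\theta)\ge c\min\{1,|\theta-\theta^*|^2\}\qquad(\theta\in\Theta). \tag{14}$$

Near $\theta^*$, (7) gives $\operatorname{tr}\Delta\ge c|u|^2$, and the last term of (8) is at least $c\|K-I\|^2$. The Hessian at $\theta^*$ is therefore positive definite, which proves (14) locally. On compact sets not containing $\theta^*$, $G$ is continuous and positive.

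It remains to exclude a sequence in $\Theta$ with $|\theta|\to\infty$ and $G\to0$. Along such a sequence, $\mathbb E[w|z|^2]\le d+o(1)$.

If $|m/\sqrt v|\to\infty$ along a subsequence, then $|z|\to\infty$ for every $g$. Bounded convergence gives $\mathbb E[w|z|^2]\to\nu+d$, a contradiction.

We may therefore assume that $m/\sqrt v\to\rho$ and $1/\sqrt v\to r$. Some $r_i$ is zero, because the sequence is unbounded. For this $i$ and every $g$, we have $z_i\to-\rho_i$, while $w$ has a positive limit. Since $\mathbb E[wz_i]\to0$, it follows that $\rho_i=0$. But then $\mathbb E[wz_i^2]+\epsilon^2/v_i-1\to-1$, again a contradiction. This proves (14).

### B.4. Proof of (i)

Summing (13) and using (14) gives (10).

Under the two conditions on the gains, (10) implies $\liminf|\theta_t-\theta^*|=0$ almost surely. The supermartingale $Z_t$ converges almost surely, so $F(\theta_t)$ converges, and its limit must be $F_*$. Compactness of the sublevel sets and uniqueness of the minimizer give $\theta_t\to\theta^*$.

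### B.5. Proof of (ii)

By (4), a stationary point satisfies $m=\mathbb E[wg]/\mathbb Ew$ and $v=\mathbb E[ws]+\epsilon^2$. Both $m$ and $v$ are therefore multiples of $\mathbf 1$. If $m=0$, then $x=R^2/v_1$ solves

$$\frac{(n+1)x}{n+x}+\frac{\epsilon^2x}{R^2}=1.$$

The left side is increasing, and our choice of $R$ makes it less than $1$ at $x=n$. Hence $x>n$. With $e=\mathbf 1/\sqrt d$, expression (11) equals $2w(n-x)/(n+x)<0$. Every global minimizer thus has $\mathbf 1^\top m\ne0$, and symmetry supplies the opposite minimizer.

By compactness, there are $\eta,c>0$ such that $|\mathbf 1^\top m|\ge c$ on $\{F\le F_*+\eta\}$. Start the recursion at a minimizer. The maximal inequality for $Z_t$ bounds the probability of ever leaving this set by $B\sum\gamma_t^2$.

A step from this compact set changes $\mathbf 1^\top m$ by at most $B\gamma_t$. If $\sum\gamma_t^2$ is small enough, the sign cannot change while the iterates remain in the set. For larger sums, the assertion holds after enlarging $B$. ∎

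## Appendix C. Proof of Theorem 5.3

In this appendix, $B,c>0$ depend only on $n$, and $d$ is sufficiently large.

### C.1. Preliminary: reduction to a linear inequality

Let $L=\lfloor(d-1)/2\rfloor$. Label the coordinates $0,\pm1,\dots,\pm L$, with one extra label $*$ if $d$ is even. Let $J$ negate coordinate $0$, exchange coordinates $j$ and $-j$ for $1\le j\le L$, and fix $*$. Set

$$a=d^{-4},\qquad r_j=1+\frac{1+j/L}{4n}\quad(1\le j\le L).$$

Our candidate equilibrium has $m=ae_0$, $v_j=1/r_j$ for $1\le j\le L$, and all other $v_i=1$. For a gradient value $x$, write

$$z=\frac{x-m}{\sqrt v},\qquad D=\frac{|z|^2}{d},\qquad Q=n+D,\qquad H_i=\frac{nz_i^2+\max\{n\epsilon^2/v_i,\ z_i^2-D\}}{Q}.$$

The equilibrium equations for (1) and (3) are $\mathbb E[z_i/Q]=0$ and $\mathbb E[H_i-n/Q]=0$ for all $i$. Define

$$\varphi(x)=\big(z_0/Q,\ (H_i-n/Q)_i\big)\in\mathbb R^{1+d},\qquad \Psi(x)=\varphi(x)+\varphi(Jx).$$

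**Claim.** *For $\epsilon=0$, no nonzero linear functional is nonnegative on all of $\Psi(\mathbb R^d)$.*

Assume the claim. By the supporting hyperplane theorem, $0$ is interior to the convex hull of $\Psi(\mathbb R^d)$. It is then interior to the convex hull of finitely many values $\Psi(x_k)$. By continuity, this remains true for all small $\epsilon$, so $\sum_k\omega_k\Psi(x_k)=0$ for some probability weights $\omega_k$.

Generate $g$ by three independent choices:

1. Choose $x_k$ with probability $\omega_k$.
2. Apply $J$ with probability $1/2$.
3. Negate all coordinates other than $0$ with probability $1/2$.

The last operation leaves $\varphi$ unchanged and makes the remaining location equations hold. Hence $(m,v)$ is an equilibrium. The law of $g$ is $J$-invariant, so applying $J$ gives a second equilibrium with location $-m$. Rescaling $g,m,\sqrt v,\epsilon$ by a common factor covers every $\epsilon>0$.

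It remains to prove the claim. Let $\epsilon=0$, and let a tilde denote evaluation at $Jx$. Put $X=z_0/Q+\tilde z_0/\tilde Q$. Suppose that real numbers $M$ and $\mu_i$ satisfy, for every $x$,

$$-MX+\sum_i\mu_i(H_i+\tilde H_i)-np\,(1/Q+1/\tilde Q)\ge0,\qquad p:=\sum_i\mu_i. \tag{15}$$

We show that they all vanish. We use two facts repeatedly. First, $0\le H_i\le(n+1)d$. Second, if $D\to\infty$ and $z_i^2/D\to\pi$, then

$$H_i\to h(\pi):=n\pi+(\pi-1)_+.$$

### C.2. Bound of $p$

Put $p_0=\mu_0$ and $p_j=\mu_j+\mu_{-j}$ for $1\le j\le L$. If the label $*$ is present, put $p_*=\mu_*$. These numbers sum to $p$. Taking $x=te_i$ with $t\to\infty$ in (15) shows that each is nonnegative.

Taking $x=0$ gives

$$Ma+\mu_0(n+1-1/d)a^2-np\ge0.$$

Since $0\le\mu_0\le p$, we obtain $0\le p\le2Ma/n$ for large $d$. In particular, $M\ge0$.

Now let $x$ be supported on the coordinates $0,1,\dots,L$. Then $H_{-j}=\tilde H_j=0$ for $j\ge1$, and the terms with label $*$ vanish. Substituting $\mu_{-j}=p_j-\mu_j$ in (15) and using the bound on $p$ yields

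$$\sum_{j=1}^L\mu_j(H_j-\tilde H_{-j})\ge M\,(X-Bd^{-3}). \tag{16}$$

### C.3. Lower bound of $\mu_1$

Take $x=-e_0+e_1$. Both $Q$ and $\tilde Q$ equal $n+O(1/d)$, and $Q-\tilde Q=(4a+r_1-1)/d$. Therefore

$$X=(1/\tilde Q-1/Q)-a(1/Q+1/\tilde Q)\ge c/d.$$

Also,

$$H_1-\tilde H_{-1}=\frac{(n+1)(r_1-1)}{n}+O(1/d)\in[c,B].$$

By (16),

$$\mu_1\ge cM/d. \tag{17}$$

### C.4. Growth along the chain

For $1\le j<L$, take

$$x=t\Big(\sqrt{(d-1)/r_j}\;e_j+\sqrt{1/r_{j+1}}\;e_{j+1}\Big),\qquad t\to\infty.$$

Then $X\to0$. At $x$, the ratios $z_i^2/D$ for $i=j,j+1$ tend to $d-1$ and $1$. At $Jx$, the ratios for $i=-j,-(j+1)$ tend to $d-1+\delta_j$ and $1-\delta_j$, where

$$\delta_j=1-\frac{d}{1+(d-1)r_{j+1}/r_j}\ge\frac cd.$$

The function $h$ has slope $n$ below $1$ and slope $n+1$ above $1$. Thus (16) gives

$$n\delta_j\mu_{j+1}-(n+1)\delta_j\mu_j\ge-BMd^{-3},$$

so $\mu_{j+1}\ge(1+1/n)\mu_j-BMd^{-2}$. Starting from (17), induction shows that for large $d$,

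$$\mu_{j+1}\ge\Big(1+\frac1{2n}\Big)\mu_j\ge0\qquad(1\le j<L). \tag{18}$$

### C.5. Upper bound of $\mu_L$

Take $x=-ae_0+\sqrt\tau\,e_L$ with $\tau=a^2/(r_Ld)$.

At $x$, we have $z_0=-2a$ and $z_L^2=a^2/d<D$. Since $nr_L=n+1/2$, this gives $H_L=(n+1/2)\tau/Q$.

At $Jx$, we have $\tilde z_0=0$ and $\tilde D=\tau/d$. Hence $\tilde H_{-L}=(n+1-1/d)\tau/\tilde Q$, with $\tilde Q\le Q$.

It follows that $\tilde H_{-L}-H_L\ge cd^{-9}$, while $X=-2a/Q$. By (16),

$$\mu_L\le BMd^6. \tag{19}$$

### C.6. Completion of the proof

Combining (17)–(19) gives

$$\frac{cM}{d}\Big(1+\frac1{2n}\Big)^{L-1}\le BMd^6.$$

For large $d$, this forces $M=0$. Then (17)–(19) give $\mu_1=\dots=\mu_L=0$. By C.2, $p=0$, so every $p_i$ vanishes, and so do the remaining $\mu_i$. This proves the claim and Theorem 5.3. ∎
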